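# Lie Brackets and Ladders in Nonlinear Scale-Space Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scale-space memory, in the sense of Wu and Sepulchre, is a system whose free response never displays a sign pattern absent from its time-reversed past input. The linear ones are the relaxation systems. This paper gives two exact characterizations for finite-dimensional, single-input single-output, control-affine systems with a stable minimal linearization. An analytic system is a scale-space memory for small signals if and only if its linearization is a relaxation system and one Lie-bracket invariant does not exceed a threshold, which depends on how smallness is measured. A globally Lipschitz system with additive input that is controllable in arbitrarily short time has the incremental form of the property if and only if it is a tridiagonal cooperative ladder in suitable linear coordinates.

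## I. Introduction

Linear *relaxation* systems can be recognized both from outside and from inside. Their impulse responses are completely monotone, and they can be built as parallel banks of first-order lags or as RC ladders [2]. Wu and Sepulchre [1] recently derived this class from two axioms for memory. The first, *scale covariance*, says that no unit of time is privileged. The second, *order-preserving variation diminishing* (OVD), says that the free response may replay the sign changes of the past input, most recent first, but may not add to them. Related linear results appear in [3], [4].

Both axioms make sense without linearity. The nonlinear result of [1] is an approximation theorem: on a bounded input class, a scale-space memory with fading memory is close to a bank of lags followed by a static readout. That theorem takes the OVD property as a hypothesis. It does not decide whether a given model has the property, or what the property implies about the model. An invariant geometric theory is proposed in [1] as the next step.

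Other definitions of nonlinear relaxation use convex potentials [5], gradient realizations [6], or completely monotone increments [7]. The last of these has an exact test for a class of scalar systems. To our knowledge, no exact test of the OVD axiom has been available for nonlinear state-space models.

This paper makes two **contributions**, for control-affine systems of any finite order with a stable minimal linearization.

1. We attach a coordinate-free number $\kappa\ge0$ to each analytic system. The system is a scale-space memory on some ball of the Sobolev space $H^m$ exactly when its linearization is a relaxation system and $\kappa\le m+\frac12$. It agrees near equilibrium with a scale-space memory on *all* inputs exactly when its linearization is a relaxation system and $\kappa=0$.
2. We prove a global synthesis theorem for Lipschitz systems with additive input that are controllable in arbitrarily short time. The OVD axiom holds for differences of trajectories exactly when the system is a nonlinear ladder.

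Weighted Lie brackets and adapted coordinates are standard in controllability theory [8]. A bracket condition of the same type as ours occurs in time-optimal control [9]. Beauchard and Marbach [10] showed that bracket obstructions to controllability depend on the Sobolev norm of the input. Their obstructions concern uncontrollable linearizations, whereas ours occur for controllable ones.

That tridiagonal cooperative dynamics diminish the sign changes of the *state* is due to Schwarz [11] and Smillie [12]; see also [13]. Schwarz also proved a converse for transition matrices in given coordinates. Our converse starts from one scalar input and one scalar output, and it produces the coordinates.

## II. Hankel Operators and Sign Words

We consider
$$
\dot x=f(x)+g(x)u,\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R,\tag{1}
$$
with $f(0)=0$ and $h(0)=0$. Write $A=Df(0)$, $b=g(0)$ and $c=Dh(0)$.

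**Assumption 1.** $A$ is Hurwitz, and $(A,b,c)$ is controllable and observable.

Extend a past input $u\in L_2(\mathbb R_-)$ by zero, and follow the solution that tends to $0$ as $t\to-\infty$. The *Hankel operator* $H$ maps $u$ to the output on $\mathbb R_+$. It is defined at least for small $u$, and then $\sup|x|=O(\|u\|_{L_2})$. Replacing $\dot x$ by $\tau\dot x$ and dilating the inputs gives a scale-covariant family. Only the second axiom therefore restricts (1).

The *word* $W(\phi)$ of a vector or scalar signal is its sequence of signs, with zeros deleted and repetitions merged. For example, $W(2,0,1,-3)=(+,-)$. A signal with infinitely many sign changes counts as longer than every word. Write $V\preceq V'$ if $V$ is a subsequence of $V'$. Since words alternate, this means that $V=V'$ or that $V$ is shorter. Put $\tilde u(t)=u(-t)$.

**Definition 1 (Scale-Space Memory [1]).** System (1) is a *scale-space memory on* $K\subset L_2(\mathbb R_-)\cap C(\mathbb R_-)$ if
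$$
W(Hu)\preceq W(\tilde u)
$$
for every $u\in K$ with finitely many sign changes.

As usual, a zero response is allowed. By [1, Theorem 1 and Corollary 1], a linear system satisfying Assumption 1 is a scale-space memory on all inputs if and only if it is a *relaxation system*:
$$
ce^{At}b=\sum_{i=1}^n\mu_ie^{-a_it},\qquad \mu_i>0,\quad a_1>\dots>a_n>0.\tag{2}
$$

**Remark 1.** The order of the signs matters. The cascade $\dot x=-x+u$, $\dot z=-az+ax^3$, $y=z$ of [1, Example 3] diminishes variation, but does not satisfy Definition 1. A positive input followed by a short, strong negative pulse leaves $z(0)>0$ and $x(0)$ very negative. Then $W(Hu)=(+,-)$, while $W(\tilde u)=(-,+)$.

## III. Small-Signal Scale-Space Memory

### A. The Bracket Index

One might expect the linearization to decide the matter for small inputs. However, an oscillating input can nearly cancel its own linear effect, and nonlinear terms may then determine the sign of what remains. The following number measures this.

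Let $[X,Y]=DY\,X-DX\,Y$. An iterated bracket of $f$ and $g$ has *type* $(p,q)$ if it contains $p$ copies of $g$ and $q$ copies of $f$.

**Definition 2 (Bracket Index).** The *index* $\kappa$ is the least $\theta\ge0$ such that every bracket $B$ of type $(p,q)$, $p\ge1$, satisfies
$$
B(0)\in\operatorname{span}\{A^jb:\ 0\le j\le q+(p-1)\theta\}.\tag{3}
$$

Condition (3) is automatic for $p=1$, and a nonzero bracket with $p\ge2$ has $q\ge1$. By controllability, (3) holds for $\theta=\max(n-2,0)$. It is also preserved under decreasing limits of $\theta$. Thus $\kappa$ exists and $\kappa\le\max(n-2,0)$. The index depends neither on the coordinates nor on $h$. For each $\theta>0$, only finitely many brackets need to be tested.

### B. Characterization

Let $X_\varepsilon$ be the set of continuous $u\in L_2(\mathbb R_-)$ whose trajectory satisfies $|x(t)|<\varepsilon$ for $t\le0$. Let $K^m_\varepsilon$ be the set of continuous $u$ with $\|u\|_{H^m(\mathbb R_-)}\le\varepsilon$, where $H^0=L_2$.

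**Theorem 1.** *Let $f,g,h$ be analytic near $0$, and let Assumption 1 hold.*

*(a) The following statements are equivalent:*

1. *system (1) is a scale-space memory on $X_\varepsilon$ for some $\varepsilon>0$;*
2. *system (1) agrees near $0$ with a smooth control-affine system on $\mathbb R^n$ that is a scale-space memory on all of $L_2(\mathbb R_-)\cap C(\mathbb R_-)$;*
3. *the linearization is a relaxation system and $\kappa=0$.*

*(b) Let $m\ge0$ be an integer. System (1) is a scale-space memory on $K^m_\varepsilon$ for some $\varepsilon>0$ if and only if the linearization is a relaxation system and $\kappa\le m+\frac12$.*

The approximation theorem of [1] uses the class $K_1=\{u:\|u\|_{L_2}\le M_1,\ \|u'\|_{L_2}\le M_2\}$. Taking $m=1$ gives the following test.

**Corollary 1.** *Under the hypotheses of Theorem 1, system (1) is a scale-space memory on $K_1$ for some $M_1,M_2>0$ if and only if (2) holds and $\kappa\le\frac32$. The bound on $\kappa$ is automatic for $n\le3$. For $n=4$ it is the single condition*
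$$
[g,[g,f]](0)\in\operatorname{span}\{b,Ab,A^2b\}.
$$

**Example 1.** Let $n\ge3$ and $p\ge2$. Consider
$$
\dot x_1=-a_1x_1+u,\qquad \dot x_k=-a_kx_k+x_{k-1}\quad(1<k<n),\qquad \dot x_n=-a_nx_n+x_{n-1}+x_1^p,
$$
with a linear output chosen so that (2) holds. The bracket $\operatorname{ad}_g^pf(0)=p!\,e_n$ and Lemma 1 below give $\kappa=(n-2)/(p-1)$. For $n=4$ and $p=2$, the system is a scale-space memory on a small $H^2$ ball. It is not one on any class $K_1$, however small.

**Remark 2.** Linear dynamics have $\kappa=0$. Hence a bank of distinct lags followed by any analytic readout with $h(0)=0$ and positive partial derivatives at $0$ is a scale-space memory for small states.

## IV. Incremental Scale-Space Memory and Ladders

Definition 1 compares each trajectory with rest. For a linear system this is the same as comparing any two trajectories. For a nonlinear system the second requirement is stronger.

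**Definition 3 (Incremental Scale-Space Memory).** System (1) is an *incremental scale-space memory* if its outputs from rest satisfy
$$
W\big((y_u-y_v)|_{\mathbb R_+}\big)\preceq W(\tilde u-\tilde v)
$$
whenever $u,v\in C_c(\mathbb R)$ agree on $\mathbb R_+$ and $u-v$ has finitely many sign changes.

By a *ladder* we mean a system of the form
$$
\begin{aligned}
\dot x_1&=f_1(x_1,x_2)+u,\qquad y=\varphi(x_1),\\
\dot x_k&=f_k(x_{k-1},x_k,x_{k+1}),\qquad 1<k<n,\\
\dot x_n&=f_n(x_{n-1},x_n),
\end{aligned}\tag{4}
$$
with $\partial f_k/\partial x_{k\pm1}\ge0$ and $\varphi'\ge0$. A current-driven RC ladder with increasing element characteristics has this form, with the charges as states. Sign changes enter a ladder through its port and leave through the same port, so the last one stored is the first one returned. This suggests a converse question.

> *Must a system that returns sign changes in this order be a ladder?*

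**Assumption 2.** $g\equiv b$, the maps $f$ and $h$ are $C^1$ on $\mathbb R^n$, and $Df$ is bounded. Every state can be steered to every other state in every positive time by an integrable input.

This assumption presupposes no network structure. It holds whenever $f(x)=A_0x+F(x)$ with $(A_0,b)$ controllable, $F$ and $h$ of class $C^1$, and $F$, $DF$ bounded [14]. It therefore covers recurrent networks $\dot x=-\operatorname{diag}(a_i)x+S\tanh x+bu$ with distinct $a_i$, nonzero $b_i$ and an arbitrary weight matrix $S$.

**Theorem 2.** *Under Assumptions 1 and 2, system (1) is an incremental scale-space memory if and only if a linear change of coordinates makes it a ladder (4).*

The proof identifies the coordinates: they are those of the Cauer, or Lanczos, form of the linearization. The property is tested by computing that basis and checking that every $Df(x)$ is tridiagonal with nonnegative off-diagonal entries, and that $h$ is a nondecreasing function of $x_1$.

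**Corollary 2.** *Let the dynamics be linear, let $h$ be $C^1$, and let Assumption 1 hold. The system is an incremental scale-space memory if and only if (2) holds and $h(x)=\varphi(cx)$ with $\varphi$ nondecreasing.*

**Remark 3.** Parallel banks and ladders realize the same linear relaxation systems. They differ once nonlinearity is allowed. By Corollary 2, the architecture used for approximation in [1] yields only monotone distortions of a linear output, when the linearization is minimal and the incremental axiom is imposed. The ladder yields the whole class of Theorem 2.

## V. Conclusion and Future Research

For analytic control-affine systems with a stable minimal linearization, small-signal scale-space memory is decided by linear relaxation and one geometric invariant. Under Assumption 2, the incremental axiom determines the internal structure: the system is a chain with nearest-neighbor couplings.

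Three questions remain open here. The first is the case of nonminimal linearizations. The second is the large-signal validity of the non-incremental axiom for a given system. The third is whether an infinite-dimensional version of Theorem 2 leads to one-dimensional nonlinear diffusion.

## VI. Proofs

We use two elementary facts about words.

- **(W1)** The condition $W(\phi)\preceq V$ is closed under pointwise limits.
- **(W2)** If $V_1\succeq\dots\succeq V_r$ are nonempty words with first letters $\sigma_1,\dots,\sigma_r$, then $W(\sigma_1,\dots,\sigma_r)\preceq V_1$. Indeed, the length drops whenever the first letter changes.

We also use three classical results. A *Jacobi matrix* means a tridiagonal matrix with nonnegative off-diagonal entries.

- **(T1)** All minors of $M$ are nonnegative if and only if $W(Mv)\preceq W(v)$ for all $v$ [15, Theorem 3.4].
- **(T2)** If all minors of $M$ are positive and $v\ne0$, then $W(z)\preceq W(v)$ for all $z$ near $Mv$ [15, Theorem 3.3].
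- **(T3)** If $J(t)$ is continuous and Jacobi, the forward transition matrices of $\dot Z=J(t)Z$ have nonnegative minors [11].

In the setting of (T3), $W(Z(t))$ is nonincreasing by (T1). Its first letter is the sign of $Z_1(t)$ whenever $Z_1(t)\neq0$. Thus (W2) gives
$$
W(Z_1|_{[0,t_1]})\preceq W(Z(0))\qquad\text{for every }t_1>0.\tag{5}
$$

### A. Adapted Coordinates

Fix $\theta\ge0$ and give $x_k$ the weight $w_k=k-1+\theta$. The weight of a monomial is the sum of the weights of its factors. Analytic coordinates centered at the equilibrium are *$\theta$-adapted* if $g=\partial_1$ and every Taylor monomial of $f_k$ has weight at least $w_k-1$. The next lemma follows the standard construction [8]. We include the proof because $\theta=0$ is allowed.

**Lemma 1.** *$\theta$-adapted coordinates exist if and only if $\kappa\le\theta$. They can then be chosen so that $e_k=A^{k-1}b$.*

*Proof.* Suppose the coordinates are adapted. Then $A$ is upper Hessenberg and $b=e_1$. Controllability gives $\operatorname{span}\{b,\dots,A^jb\}=\operatorname{span}\{e_1,\dots,e_{j+1}\}$. Say that a vector field has order at most $r$ if the monomials of its $k$th component have weight at least $w_k-r$. Orders add under brackets, so a bracket $B$ of type $(p,q)$ has order at most $q+p\theta$. Hence $B_k(0)=0$ when $w_k>q+p\theta$, which is (3).

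Conversely, assume (3). Put $v_1=g$ and $v_{k+1}=[v_k,f]$, so that $v_k(0)=A^{k-1}b$. Use the chart $x\mapsto e^{x_1v_1}\circ\dots\circ e^{x_nv_n}(0)$. In it, $g=\partial_1$ and
$$
\partial^\beta\phi(0)=(v^\beta\phi)(0),\qquad v^\beta=v_n^{\beta_n}\cdots v_1^{\beta_1},
$$
where vector fields act as derivations.

Let $\mathcal L_r$ be the span of the brackets with $q+p\theta\le r$, counting $f$ and $g$ themselves. By (3), each element of $\mathcal L_r$ is a combination of the $v_k$ with $w_k\le r$, plus an element of $\mathcal L_r$ that vanishes at $0$.

We claim that, for $X_i\in\mathcal L_{r_i}$, the functional $\phi\mapsto(X_1\cdots X_s\phi)(0)$ is a combination of the $\partial^\gamma\phi(0)$ with $x^\gamma$ of weight at most $\sum r_i$. Use induction on $s$, and decompose each factor as above. Exchanging adjacent factors produces a product of $s-1$ factors with the same sum of indices, so factors may be reordered freely. If one vanishes at $0$, move it to the left to get zero. Otherwise arrange the product as some $v^\gamma$. This proves the claim.

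Consequently $\partial^\beta f_k(0)=(v^\beta f x_k)(0)$ vanishes when $x^\beta$ has weight less than $w_k-1$. ∎

### B. Proof of Theorem 1: Necessity

In part (a), statement 2 implies statement 1. Put $\theta=0$ in case (a) and $\theta=m+\frac12$ in case (b). Suppose (1) is a scale-space memory on $X_\varepsilon$ or $K_\varepsilon^m$, respectively.

For a test function $u$, the signal $s^{-1}H(su)$ converges to the linearized response as $s\downarrow0$. Every continuous $L_2$ input with finitely many sign changes is an $L_2$ limit of test functions whose words are no larger. By (W1), the linearization is a scale-space memory, so (2) holds.

Suppose that $\kappa>\theta$. We construct small inputs that violate Definition 1.

*Step 1: a term that cannot be removed.* Use the positive weights $w_k=k-1+\kappa$ and the coordinates of Lemma 1. For $k\ge2$,
$$
f_k=x_{k-1}+P_k+\text{terms of higher weight},
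$$
where $P_k$ is a polynomial of weight $w_{k-1}$ without linear terms. It depends only on $x_1,\dots,x_{k-2}$. In particular $P_2=0$.

Suppose $P_2=\dots=P_N=0$, and let $P=P_{N+1}$. For a function $z$, write $P[z]$ for $P$ evaluated at $x_j=z^{(N-j)}$. This involves derivatives of $z$ but not $z$ itself. Call $P$ *null* if $\int P[z]\,dt=0$ for all $z\in C_c^\infty$.

A null differential polynomial is the total derivative of a differential polynomial [16, Theorem 4.7 and its proof]. Here that is a polynomial $Q(x_2,\dots,x_N)$, which we may take of weight $w_{N+1}$ and without linear terms. Replacing $x_{N+1}$ by $x_{N+1}-Q$ removes $P$. It preserves adaptedness and the identities $e_k=A^{k-1}b$.

If all the $P_k$ could be removed in turn, every nonlinear monomial of $f_k$ would have weight greater than $w_k-1$. Only finitely many monomials lie below any given weight, uniformly for parameters in $[\kappa/2,\kappa]$. The coordinates would then be adapted for a parameter smaller than $\kappa$, contrary to Lemma 1. We may therefore assume that $P_2=\dots=P_N=0$ and that $P=P_{N+1}$ is not null, where $2\le N<n$.

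**Lemma 2.** *There are $z\in C_c^\infty$ and $\sigma\in\{\pm1\}$ such that $z^{(N)}$ has at most $N$ sign changes, its earliest sign is $\sigma$, and*
$$
\sigma\int(z+P[z])\,dt<0 .
$$

*Proof.* Split $P$ by degree, and let $P^\circ$ be the non-null part of highest degree $p\ge2$. Let $\eta\ge0$ be a smooth bump of unit mass supported in $(0,1)$. Define $Z_0$, vanishing for $t\le0$, by
$$
Z_0^{(N)}(t)=\sum_{i=0}^{N-1}(-1)^i\binom{N-1}{i}\eta(t-i).
$$
Then $Z_0'$ is the convolution of $\eta$ with $N-1$ copies of $\mathbf 1_{[0,1]}$, so $Z_0=1$ for $t\ge N$.

All monomials of $P^\circ$ contain the same total number of derivatives. By dilation and translation, there is therefore a test function $\psi$ supported in $\{\eta>0\}$ with $\int P^\circ[\psi]\ne0$. This integral is the leading coefficient of the polynomial $s\mapsto\int P^\circ[Z_0+s\psi]$. Choose a small $s$ such that $Z=Z_0+s\psi$ has $I:=\int P^\circ[Z]\neq0$ and $Z^{(N)}$ has the same signs as $Z_0^{(N)}$.

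We now cancel the step $Z$ by a slow descent, placed either after it or before it. Let
$$
r_+(t)=(1-t/\ell)^{N-1}-1\ \text{ on }[0,\ell],\qquad r_-(t)=-(1+t/\ell)^{N-1}\ \text{ on }[-\ell,0].
$$
Extend each by $0$ on the left and by $-1$ on the right. Take a smooth bump $\chi\ge0$ of unit mass supported in $\{\eta>0\}$, and put $z_\pm=Z+\chi*r_\pm\in C_c^\infty$.

The distribution $r_\pm^{(N)}$ is a point mass at $\pm\ell$ plus a distribution at $0$ with coefficients $O(1/\ell)$. The mass at $-\ell$ is negative. For large $\ell$, the function $z_\pm^{(N)}$ thus has the $N$ alternating bumps of $Z^{(N)}$ and one further bump. Its earliest sign is $\pm$.

Each derivative of $\chi*r_\pm$ of positive order is $O(1/\ell)$ and is supported in an interval of length $\ell+1$. Since $P^\circ$ does not involve $z$ itself,
$$
\int P^\circ[z_\pm]=I+O(\ell^{-1})+O(\ell^{1-p}).
$$
Fix a large $\ell$, and take $\sigma=-\operatorname{sign}I$ and $z=Mz_\sigma$ with $M>0$. Then $\int(z+P[z])=M^p\int P^\circ[z_\sigma]+O(M^{p-1})$, which has sign $-\sigma$ for large $M$. ∎

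*Step 2: rescaling.* Translate $U=z^{(N)}$ so that it is supported in $(-\infty,0)$, and put $\zeta=\int(z+P[z])$. Choose test functions $\chi_1,\dots,\chi_N$ supported where $U\ne0$, whose vectors of moments of orders $0,\dots,N-1$ are independent. For small $\gamma\in\mathbb R^N$, the function $U_\gamma=U+\sum\gamma_j\chi_j$ has the same signs as $U$. Apply the input
$$
u(t)=\delta^{\kappa-1}U_\gamma(t/\delta),\qquad\text{and set}\qquad X_k(s)=\delta^{-w_k}x_k(\delta s).
$$
As $\delta\to0$, the equations for $X$ converge, in $C^1$ on compact sets, to the triangular system
$$
X_1'=U_\gamma,\qquad X_k'=X_{k-1}+P_k(X).
$$
Hence $X(0)$ converges in $C^1$ as a function of $\gamma$. In the limit, $(X_1,\dots,X_N)(0)$ is an invertible linear function of $\gamma$, and $X_{N+1}(0)=\zeta$ at $\gamma=0$. Moreover $\sup|x|=O(\delta^\kappa)$ and, in case (b), $\|u\|_{H^m}=O(\delta^{\kappa-\theta})$. So $u$ is admissible for small $\delta$.

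*Step 3: the free response.* Its right derivatives at $0$ are
$$
y^{(j)}(0)=L_f^jh(x(0))=cA^jx(0)+O(|x(0)|^2).
$$
By (2), the matrix $(cA^{i+j}b)_{0\le i,j<N}$ is positive definite. The equations $L_f^jh=0$, $j<N$, therefore define near $0$ a graph
$$
(x_1,\dots,x_N)=\Lambda(x_{N+1},\dots,x_n),\qquad\Lambda(0)=0.
$$
In the variables $X$, the right side is $O(\delta)$ in $C^1$. For small $\delta$, the map $\gamma\mapsto x(0)$ thus meets the graph transversally at a point $\gamma_\delta\to0$. Equivalently, $\gamma\mapsto(y(0),\dots,y^{(N-1)}(0))$ vanishes at $\gamma_\delta$ and is a local diffeomorphism there.

At $\gamma_\delta$ we have $\delta^{-w_{N+1}}x(0)\to\pi(A)b$. Here $\pi$ is a polynomial of degree $N$ with leading coefficient $\zeta$, and $cA^j\pi(A)b=0$ for $j<N$. Since $N<n$,
$$
\zeta\,cA^N\pi(A)b=\sum_i\mu_i\pi(-a_i)^2>0.
$$
For a fixed small $\delta$, the response therefore has a zero of order $N$ at $0$, followed by the sign $-\sigma$.

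Now perturb $\gamma$ so that $y^{(N-1)}(0),\dots,y(0)$ become nonzero one at a time, with alternating signs starting from $\sigma$. Each sufficiently small perturbation keeps the signs already obtained and adds a new one nearer to $0$. Thus $W(Hu)$ contains the word of length $N+1$ that ends in $-\sigma$. But $W(\tilde u)$ has length at most $N+1$ and ends in $\sigma$. This contradicts Definition 1. ∎

### C. Proof of Theorem 1: Sufficiency

Assume (2) and $\kappa\le\theta$, with $\theta$ as before. From now on $w_k=k-1+\theta$. Put $\pi_k(s)=\prod_{i<k}(s+a_i)$. Starting from the coordinates of Lemma 1, pass to the basis $e_k=\pi_k(A)b$. This change is unit upper triangular, so it preserves adaptedness. Now
$$
Ae_k=-a_ke_k+e_{k+1},\qquad e_{n+1}=0.
$$

**Lemma 3.** *Let $E(t,T)$ be continuous and upper triangular, with $|E|\le\varepsilon$, for $t\in[t_0,t_1]$ and $T$ in a fixed neighborhood of $I$. For small $\varepsilon$ there is a $C^1$ unit upper triangular $T(t)=I+O(\varepsilon)$, with $T(t_0)=I$, such that*
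$$
B(t)=T^{-1}AT+E(t,T)-T^{-1}\dot T
$$
*is lower bidiagonal, with unit subdiagonal and bounded diagonal. The bounds do not depend on the interval.*

*Proof.* Let $\Pi$ extract the strictly upper triangular part, and solve $\dot T=T\,\Pi(T^{-1}AT+E)$. For $E=0$, the identity is an equilibrium. The linearization there is
$$
\dot X_{ij}=(a_j-a_i)X_{ij}+X_{i-1,j}-X_{i,j+1},\qquad i<j.
$$
This is triangular when the entries are ordered by $j-i$, and its eigenvalues $a_j-a_i$ are negative. Exponential stability keeps the perturbed solution within $O(\varepsilon)$ of $I$. By construction $B$ is lower triangular. It is also upper Hessenberg with unit subdiagonal. ∎

It suffices to treat inputs that vanish in the remote past. Indeed, multiplying by translates of a fixed smooth cutoff does not increase the word, and it increases the $H^m$ norm by at most a constant factor. The resulting trajectories converge uniformly, so (W1) applies.

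Suppose the conclusion fails. Then there is a sequence of such inputs with
$$
W(Hu)\not\preceq W(\tilde u),\qquad \sup|x|\le\varepsilon,\qquad\varepsilon\to0,
$$
and also $\|u\|_{H^m}\le\varepsilon$ in case (b). Necessarily $x(0)\ne0$. We suppress the sequence index. All $O$ and $o$ estimates refer to this sequence and are uniform in time.

*Step 1: reduction to a chain.* For unit upper triangular $T$ near $I$, write
$$
T^{-1}f(T\xi)=T^{-1}AT\xi+R(\xi,T).
$$
The monomials of $R_k$ have degree at least $2$ and weight at least $w_k-1$. Split
$$
R_k=r_k(\xi_1,\dots,\xi_{k-1},T)+\sum_{j\ge k}E_{kj}(\xi,T)\xi_j,\qquad E=O(|\xi|),
$$
where $r_k$ is obtained by setting $\xi_k=\dots=\xi_n=0$. Apply Lemma 3 to $E(T^{-1}x(t),T)$, starting before the input does. On $\mathbb R_-$, the vector $\xi=T^{-1}x$ then satisfies
$$
\dot\xi_k=-\alpha_k(t)\xi_k+\xi_{k-1}+r_k,\qquad\xi_0=u,\tag{6}
$$
with bounded continuous $\alpha_k$, $r_1=0$ and $r_2=O(\xi_1^2)$.

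Put $\lambda=\sqrt\varepsilon$ and $z_k=\xi_k/\lambda$ for $0\le k\le n$. In case (a), let $k_0=2$. In case (b), let $k_0=1-m$, and put $z_{-i}=u^{(i)}/\lambda$ and $\alpha_{-i}=0$ for $0\le i<m$. Extend the formula $w_k=k-1+\theta$ to these indices, and define
$$
\rho_k(t)=\max_{k_0\le i\le k}|z_i(t)|^{1/w_i}.
$$
All $z_k$ are $O(\lambda)$, so $\rho_k=o(1)$.

On intervals of length at most one, $z_{k_0}$ is Hölder with exponent $w_{k_0}$ and constant $O(\lambda)$. In case (a) the exponent is $1$, and $\dot\xi_2=O(\varepsilon)$. In case (b) it is $\frac12$, and the bound follows from the Cauchy–Schwarz inequality.

For $k>k_0$ we have
$$
\dot z_k=-\alpha_kz_k+z_{k-1}+O\big(\lambda\rho_{k-1}^{\,w_{k-1}}\big).\tag{7}
$$
Indeed, each monomial $\xi^\beta$ of $r_k$ is bounded by $\lambda^{|\beta|}\rho_{k-1}^{w_{k-1}}$, where in case (a) we also use $|\xi_1|\le\lambda$. Summing the convergent series over $|\beta|\ge2$ gives (7).

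*Step 2: a Rolle theorem that tolerates the error in (7).* We first describe the chain on short time windows. Fix $j\ge k_0$ and a time $t\le0$ with $\rho=\rho_j(t)>0$. Put
$$
\zeta_i(s)=\rho^{-w_i}z_i(t-\rho s),\qquad k_0\le i\le j.
$$
Let $\psi_i$ be the polynomials with $\psi_i(0)=\zeta_i(0)$, $\psi_{k_0}'=0$ and $\psi_i'=-\psi_{i-1}$. With $s_0=2^{-w_n-2}$, we have
$$
\rho_j(t-\rho s)\le2\rho,\qquad \zeta_i(s)=\psi_i(s)+o(1),\qquad0\le s\le s_0.\tag{8}
$$
As long as the first bound holds, the Hölder estimate and (7) give the second with error $O(\lambda+\rho)$. Since $|\psi_i|\le e^{1/4}<\sqrt2\le2^{w_i}$, the first bound persists up to $s_0$.

Also $\max_i|\zeta_i(0)|=1$, so $\psi_j$ belongs to a fixed compact set of nonzero polynomials. There is therefore a constant $\nu>0$ with
$$
\int_0^{s_0}|\psi_j|\,ds\ge\nu.\tag{9}
$$

Fix $d>0$. For $k>k_0$, call $z_k$ *significant* at $t$ if
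$$
z_k(t)\ne0\quad\text{and}\quad|z_k(t)|\ge d\,\rho_{k-1}(t)^{w_k}.
$$
For $k\le k_0$, significant means nonzero. For $k\ge0$, let $V_k(t)$ be the word of the significant values of $z_k$, read backward from $t$.

**Lemma 4.** *For each fixed $0<d\le2^{-w_n-2}\nu$, all sufficiently late terms of the sequence satisfy*
$$
W(\tilde u)\succeq V_0(t)\succeq V_1(t)\succeq\dots\succeq V_n(t),\qquad t\le0.
$$

*Proof.* The first relation is immediate. Since $z_k$ vanishes in the remote past, the others follow from this claim and its mirror image:

> If $t_a<t_b$, $z_k(t_a)\le0$, and $z_k$ is significantly positive at $t_b$, then $z_{k-1}$ is significantly positive somewhere in $(t_a,t_b)$.

For $1\le k\le k_0$, the term $\xi_{k-1}+r_k$ in (6) has the sign of $\xi_{k-1}$. The claim then follows from the mean value theorem with an integrating factor.

Let $k>k_0$, and suppose the claim fails. Then
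$$
z_{k-1}\le d\,\rho_{k-1}^{\,w_{k-1}}\quad\text{on }[t_a,t_b].\tag{10}
$$
Put $F(t)=z_k(t)\exp\int_{t_b}^t\alpha_k$. Let $t_*$ be the least $t\in[t_a,t_b]$ such that
$$
z_k(t)\ge d\,\rho_{k-1}(t)^{w_k},\qquad F(t)\ge e^{t-t_b}F(t_b).\tag{11}
$$
Then $z_k(t_*)>0$, so $t_*>t_a$. If $\rho_{k-1}(t_*)=0$, the first inequality is strict and $F'(t_*)=0$. Both inequalities then hold just before $t_*$, a contradiction.

Otherwise use (8) with $j=k-1$ and $t=t_*$. The function
$$
Z(s)=\rho^{-w_k}z_k(t_*)\,F(t_*-\rho s)/F(t_*)
$$
satisfies $Z(0)\ge d$ and $Z'=-\zeta_{k-1}+o(1)$. While $s\le s_0$ and $t_*-\rho s\ge t_a$, (8) and (10) give $\zeta_{k-1}\le2^{w_n}d$. Hence $Z\ge3d/4-o(1)>0$ there. Since $z_k(t_a)\le0$, the whole window lies to the right of $t_a$. By (9),
$$
Z(s_0)-Z(0)\ge\nu-d/2-o(1)\ge\nu/2.
$$
At $t=t_*-\rho s_0$ we obtain $F(t)>F(t_*)$ and $z_k(t)\ge\frac\nu4\rho^{w_k}\ge d(2\rho)^{w_k}$. So (11) holds before $t_*$, again a contradiction. ∎

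*Step 3: the present state.* Pass to a subsequence along which $\xi(0)/|\xi(0)|\to v$. We show that, along a further subsequence,
$$
W(v)\preceq W(\tilde u).\tag{12}
$$

Let $M=|(z_1,\dots,z_n)(0)|$. Let $\delta=\rho_0(0)$ in case (b) with $m\ge1$, and $\delta=0$ otherwise. We may assume that $\delta$ is always zero or always positive. If it is zero, put $l=0$. If it is positive, assume that each ratio $|z_k(0)|/\delta^{w_k}$ converges in $[0,\infty]$. Let $l\ge0$ be the largest integer such that the limit is zero for all $1\le k\le l$. When $\delta>0$ and $l<n$, we have $\delta^{w_{l+1}}=O(M)$.

Suppose $l=0$. Then $\rho_{k-1}(0)^{w_k}=O(M)$ for $k\ge1$, $k>k_0$. For a small fixed $d$, every $z_k$ with $v_k\ne0$ is therefore significant at $0$, with the sign of $v_k$. Lemma 4 and (W2) give (12).

Suppose $l\ge1$. Eventually $\rho_l(0)=\delta$. Apply (8) with $j=l$ and $t=0$, and pass to a subsequence along which the $\psi_i$ converge. The limits satisfy $\psi_0\not\equiv0$, and $\psi_k(0)=0$, $\psi_k'=-\psi_{k-1}$ for $1\le k\le l$. For every small $s>0$, the numbers $\psi_0(s),\dots,\psi_l(s)$ are thus nonzero and alternate in sign.

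If $l<n$, consider the remaining components $z_>=(z_{l+1},\dots,z_n)$. On the window, (7) gives $|\dot z_>|=O(|z_>|+\delta^{w_l})$. By Gronwall's inequality,
$$
z_>(-\delta s)-z_>(0)=O(sM).
$$
Together with (8), this gives $\rho_{k-1}(-\delta s)^{w_k}=O(M)$ for $k>l$.

Fix $s$ small, and then $d$ small. At time $-\delta s$, the components $z_0,\dots,z_l$ are eventually significant and alternating. Each $z_k$ with $k>l$ and $v_k\ne0$ is significant with the sign of $v_k$. By Lemma 4 and (W2), the word of these signs is $\preceq W(\tilde u)$. It contains $W(v)$, because $W(v_1,\dots,v_l)$ is a subsequence of any $l+1$ alternating signs. This proves (12).

*Step 4: the free response.* Put $Y_j=\pi_j(L_f)h$ and $Y=(Y_1,\dots,Y_n)$. For $t\ge0$,
$$
\dot Y_j=-a_jY_j+Y_{j+1},\qquad Y_1=y,\qquad Y_{n+1}=O(|x|^2),
$$
where the last estimate uses $\pi_{n+1}(A)=0$. Also $Y=Gx+O(|x|^2)$, with
$$
G=\Gamma^{\mathsf T}\operatorname{diag}(\mu_i)\,\Gamma,\qquad\Gamma_{ik}=\pi_k(-a_i).
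$$

The matrix $\Gamma$ is lower triangular. Its minors with consecutive rows and initial columns are positive Vandermonde determinants. By the triangular criterion for total positivity [15, Chapter 2], every minor of $\Gamma$ that triangularity does not force to vanish is positive. This includes all minors formed from its last rows. The Cauchy–Binet formula shows that every minor of $G$ is positive.

In particular $G$ is invertible, so $\dot Y=(A^{\mathsf T}+e_n\varrho(t)^{\mathsf T})Y$ with $\varrho=Y_{n+1}Y/|Y|^2=O(\varepsilon)$. Given $t_1>0$, apply Lemma 3 on $[0,t_1]$ with
$$
E(t,T)=T^{-1}\varrho(t_1-t)e_n^{\mathsf T}T,
$$
which has only its last column nonzero. Then $Z(t)=T(t_1-t)^{\mathsf T}Y(t)$ satisfies
$$
\dot Z=B(t_1-t)^{\mathsf T}Z,\qquad Z_1=y,\qquad Z(0)/|\xi(0)|=Gv+o(1),
$$
uniformly in $t_1$. The matrix $B^{\mathsf T}$ is Jacobi. By (5), (T2) and (12),
$$
W(y|_{[0,t_1]})\preceq W(Z(0))\preceq W(v)\preceq W(\tilde u)
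$$
for all $t_1$. This contradicts the choice of the sequence. Part (b) and the implication $3\Rightarrow1$ of part (a) follow.

*Step 5: the implication $1\Rightarrow2$.* Choose a quadratic Lyapunov function $\mathcal V$ and a small sublevel set $\Omega\subset\{|x|<\varepsilon\}$ on which $L_f\mathcal V\le-|x|^2$. Let $\chi\ge0$ be smooth, equal to $1$ near $0$, and supported in the interior of $\Omega$. Replace $g$ by $\chi g$, and extend $f$ and $h$ smoothly outside $\Omega$.

Trajectories from rest remain in $\Omega$ and satisfy $\dot{\mathcal V}\le-\frac12|x|^2+Cu^2$. With Gronwall's inequality on compact intervals, this shows that the new system maps $L_2$ continuously into $L_2\cap C_b$. Each of its trajectories is a trajectory of (1) for the input $\chi(x)u\in X_\varepsilon$, whose word is contained in that of $u$. The new system is therefore a scale-space memory on all inputs. ∎

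### D. Proof of Theorem 2

*Sufficiency.* The difference $Z$ of two trajectories of (4) satisfies
$$
\dot Z=J(t)Z+e_1(u-v),
$$
where $J(t)$ is an average of Jacobians and hence is Jacobi. Approximate $Z(0)$ by Riemann sums in the variation of constants formula, so that the input acts through finitely many impulses. Between impulses, $W(Z)$ does not increase, by (T1) and (T3). An impulse of sign $\sigma$ changes only $Z_1$, so the new word is contained in $W(\sigma,Z_1,\dots,Z_n)$. Induction and (W1) give $W(Z(0))\preceq W(\tilde u-\tilde v)$. For $t\ge0$, the output difference is zero or has the sign of $Z_1$. Now apply (5).

*Necessity, Step 1: variational kernels.* Let $\Phi$ be the variational transition matrix along a trajectory from rest. Fix
$$
s_r<\dots<s_1<0<t_1<\dots<t_r.
$$
Perturb the input by narrow bumps at the $s_j$ with masses $\varepsilon\beta_j$. Divide the output difference by $\varepsilon$, let $\varepsilon\downarrow0$, and then shrink the bumps. By (W1), the matrix $K_{ij}=Dh(x(t_i))\Phi(t_i,s_j)b$ satisfies $W(K\beta)\preceq W(\beta)$ for all $\beta$. By (T1), $\det K\ge0$. Approximation in $L_1$ extends this to trajectories with integrable inputs.

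*Step 2: arbitrary switching.* Let $\mathcal A$ be the convex hull of $\{Df(x):x\in\mathbb R^n\}$. Let $M(\cdot)$ be piecewise constant with values in $\mathcal A$, with transition matrix $\Phi_M$. We claim that, for arbitrary states $q_1,\dots,q_r$,
$$
\det\big[Dh(q_i)\,\Phi_M(t_i,s_j)\,b\big]\ge0.\tag{13}
$$

First let $M(t)=Df(q(t))$ with $q$ piecewise constant. Partition $[s_r,t_r]$ with mesh at most $\eta$, including the $t_i$ and the switching times among the nodes. On each subinterval, use an initial fraction $\eta$ to steer to $q(t)$, and then apply zero input. If the subinterval ends at $t_i$, use a final fraction $\eta$ to steer to $q_i$.

The steering phases have total length $O(\eta)$, and outside them $x(t)=q(t)+O(\eta)$. Since $Df$ is bounded and continuous, $Df(x(\cdot))\to M$ in $L_1$. The transition matrices converge, and (13) follows from Step 1. Convex combinations are then obtained by rapid switching, using the Lie product formula.

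*Step 3: coordinates and output.* Take $M\equiv A$ and $q_i=0$ in (13). By (T1) and (W1), the linearization is a scale-space memory, so (2) holds. It therefore has a realization with $A$ symmetric and $c=b^{\mathsf T}$. Orthonormalize $b,Ab,\dots,A^{n-1}b$ and rescale. In the resulting coordinates, $b=e_1$, the row $c$ is a positive multiple of $e_1^{\mathsf T}$, and $A$ is Jacobi with positive subdiagonal and superdiagonal.

Let $t_i\downarrow0$ in (13), with $M\equiv A$. For $r=1$ and $s_1\uparrow0$ we get $Dh(q)b\ge0$. For $r=2$, the choices $(q_1,q_2)=(q,0)$ and $(0,q)$ give determinants of opposite sign, so both vanish. The vectors $e^{As}b$, $s>0$, span $\mathbb R^n$. Hence $Dh(q)$ is a multiple of $c$, and $h=\varphi(x_1)$ with $\varphi'\ge0$.

*Step 4: the dynamics.* Take $q_i=0$ and $M(t)=A$ for $t>0$. Put
$$
\omega(v_1,\dots,v_r)=\det[ce^{At_i}v_j],\qquad\gamma(s)=\Phi_M(0,-s)b.
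$$
By observability, the forms $\omega$ span all alternating $r$-forms as the $t_i$ vary. By (13) and continuity,
$$
\omega(\gamma(\tau_1),\dots,\gamma(\tau_r))\ge0,\qquad0\le\tau_1<\dots<\tau_r.\tag{14}
$$

We prove by induction on $k<n$ that column $k$ of every $Df(q)$ has a nonnegative subdiagonal entry and zeros below it. Assume this for the earlier columns. Put $M_0=(1-\beta)Df(q)+\beta A$ with $0<\beta<1$.

For $M\in\{A,M_0\}$, the first $k-1$ subdiagonal entries are positive. Hence $b\wedge Mb\wedge\dots\wedge M^{k-1}b$ is a positive multiple of $e_1\wedge\dots\wedge e_k$. Moreover, for some $C_M>0$,
$$
e^{sM}b=C_Ms^kMe_k+O(s^{k+1})\pmod{\operatorname{span}\{e_1,\dots,e_k\}}.\tag{15}
$$

Choose $M_1,M_2\in\{A,M_0\}$. Let $M(t)=M_1$ on $(-\varepsilon,0)$ and $M(t)=M_2$ for $t<-\varepsilon$. In (14), use the age $0$, then $k$ ages that coalesce at $\varepsilon$ from above, and finally the age $2\varepsilon$. Divide by the positive Vandermonde determinant of the coalescing ages. In the limit, $\omega$ is nonnegative on the images under $e^{\varepsilon M_1}$ of
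$$
e^{-\varepsilon M_1}b,\quad b,\ M_2b,\ \dots,\ M_2^{k-1}b,\quad e^{\varepsilon M_2}b .
$$
Divide by $\varepsilon^{2k}$, use (15), and let $\varepsilon\to0$. The factor $(-1)^k$ from the first vector cancels when that vector is moved past the next $k$. Thus
$$
\omega(e_1,\dots,e_k,M_1e_k,M_2e_k)\ge0.
$$
Exchanging $M_1$ and $M_2$ reverses the sign, so this number is zero for every $\omega$. Since $A_{k+1,k}>0$, it follows that $M_0e_k\in\operatorname{span}\{e_1,\dots,e_{k+1}\}$.

Omitting the age $0$ gives, in the same way,
$$
(M_2)_{k+1,k}\;\omega(e_1,\dots,e_{k+1})\ge0.
$$
Choose $\omega$ with $\omega(e_1,\dots,e_{k+1})\ne0$. The case $M_2=A$ shows that this value is positive, so $(M_0)_{k+1,k}\ge0$. Letting $\beta\to0$ completes the induction.

Finally, $\Phi_M(t,s)^{\mathsf T}=\Phi_{M^*}(-s,-t)$ for $M^*(t)=M(-t)^{\mathsf T}$. Since $b$ and $c^{\mathsf T}$ are positive multiples of $e_1$, inequality (13) with $q_i=0$ also holds for the transposed family. The same induction applies to the rows of $Df(q)$. Thus every $Df(q)$ is Jacobi, and the system has the form (4). ∎
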